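\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{defn}{Definition}

\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\Tm}{T_{\min}}
\newcommand{\TM}{T_{\max}}

\title{\LARGE \bf Feasible step durations of the linear inverted pendulum:\\
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the durations in which a one-dimensional linear inverted
pendulum, whose input is confined to a fixed compact interval, can be steered
between two given states. Brunet, P\'etriaux, Di Meglio and Petit showed that
these durations form at most two intervals, the second of which is unbounded,
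and used this fact to replan the steps of an exoskeleton. We give a short,
self-contained proof of their theorem for all boundary states. After an
exponential change of time, feasibility amounts to two quadratic inequalities
on an interval. Convexity then shows that every duration beyond a gap is
feasible. The proof needs only one-variable calculus, and makes no case
distinction on the location of the boundary states.
\end{abstract}

\section{INTRODUCTION}
In gait rehabilitation with a self-balancing exoskeleton, the patient is
allowed to influence the pace of each step~\cite{brunet22,brunet23}. Balance
limits this freedom, since the Center of Pressure has to remain under the
support foot. The controller must therefore decide which step durations it can
grant. A standard model for such decisions is the Linear Inverted Pendulum
(LIP), see e.g.~\cite{kajita}.

For one horizontal axis of the LIP, Brunet, P\'etriaux, Di Meglio and
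Petit~\cite[Theorem~1]{brunet22} determined the possible forms of the set of
feasible durations: it is empty, a segment, a half-line, or a segment followed
by a half-line. Their proof, the only one we know of, follows trajectories in
the phase plane. It has six lemmas, and calls on an existence theorem for
time-optimal controls, the Pontryagin Maximum Principle and a global inversion
theorem. The plane is cut into nine regions, and families of trajectories are
built according to the positions of the two boundary states.

Here we first fix the duration and eliminate the control. The ingredients of
this step are known. Khadiv et al.~\cite{khadiv} use the exponential of the
duration as a variable to adapt step timing. Steering with a bounded input in
fixed time is a Markov moment problem~\cite{krein}, and the bound we need is a
case of Steffensen's inequality~\cite{steffensen}, which we prove in passing.
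It expresses the classical fact that one-switch controls trace the boundary of
the reachable set of a planar single-input system with distinct real
eigenvalues, see~\cite[Theorem~2]{nguyen} for a recent statement. Gaps between
feasible durations are also familiar for chains of integrators, under the name
of blocked intervals~\cite{ruckig}.

The contribution of this article is to put the fixed-time condition in a
symmetric form, made of two quadratic inequalities, and to deduce the theorem
from one observation: if one inequality opens a gap, then both quadratics are
convex, and neither inequality can fail again after that gap. This replaces
the whole phase plane analysis. None of the cited results is assumed in the
proof.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:fixed} derives the
fixed-time condition and states Theorem~\ref{mainT}, which is proved in
Section~\ref{sec:proof}. Section~\ref{sec:examples}, on which the proof does
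not depend, gives explicit examples. They show that all four forms occur, and
that the statement does not extend to two axes.

\section{LIP model and feasibility}\label{sec:model}

\subsection{The LIP model}
Along one horizontal axis, the Center of Mass $c$ and the Center of Pressure
$u$ are related by $\ddot c=\omega^2(c-u)$, with $\omega>0$. As
in~\cite{brunet22}, we use the coordinates $x_1=c+\dot c/\omega$ and
$x_2=-c+\dot c/\omega$, in which
\begin{equation}\label{eq:dyn}
   \dot x_1=\omega(x_1-u),\qquad \dot x_2=\omega(-x_2-u).
\end{equation}
The input takes its values in $\mU\triangleq[u_m,u_M]$, with $u_m<u_M$.

\subsection{Feasibility criterion}
Let $x^0,x^f\in\mathbb{R}^2$ be arbitrary.

\begin{defn}
A duration $T\geq0$ is \emph{feasible} if some measurable $u:[0,T]\to\mU$
steers~\eqref{eq:dyn} from $x(0)=x^0$ to $x(T)=x^f$. The set of feasible
durations is denoted by $\mT$.
\end{defn}

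The proof of Lemma~\ref{lem:fixed} shows that piecewise constant inputs give
the same set. In~\cite{brunet22}, durations are required to be positive, which
makes no difference when $x^0\neq x^f$. When $x^0=x^f$, the theorem has to be
read with $\Tm=0$, and the set of~\cite{brunet22} is $\mT\setminus\{0\}$. For
instance, at an equilibrium every positive duration is feasible, so there is
no smallest one.

\section{Fixed-time analysis and main result}\label{sec:fixed}

\subsection{Definitions}
Replacing $(x_1,x_2,u)$ by
\begin{equation*}
   \frac{(x_1-u_m,\ x_2+u_m,\ u-u_m)}{u_M-u_m}
\end{equation*}
preserves~\eqref{eq:dyn}, so we take $\mU=[0,1]$ from now on. Durations are
represented by $z=e^{\omega T}$. The boundary states enter through the affine
functions
\begin{equation*}
\begin{aligned}
   p_1(z)&\triangleq x^0_1\,z+1-x^f_1,\\
   p_2(z)&\triangleq (1+x^f_2)\,z-x^0_2,\\
   q_i(z)&\triangleq 1+z-p_i(z),\qquad i=1,2.
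\end{aligned}
\end{equation*}
We set
\begin{equation*}
   P\triangleq p_1p_2-z,\qquad Q\triangleq q_1q_2-z,
\end{equation*}
and
\begin{equation*}
\begin{aligned}
   \mI&\triangleq\{z\in\mathbb{R}:\ 1\leq p_i(z)\leq z,\ i=1,2\},\\
   \mZ&\triangleq\{z\in\mI:\ P(z)\geq0,\ Q(z)\geq0\}.
\end{aligned}
\end{equation*}
Both sets are closed subsets of $[1,+\infty[$, possibly empty, and $\mI$ is an
interval. Since $1\leq p_i\leq z$ is equivalent to $1\leq q_i\leq z$, neither
set changes when $(p_1,p_2)$ and $(q_1,q_2)$ are exchanged.

\subsection{Preliminary result on a fixed duration}

\begin{lemma}\label{lem:fixed}
A duration $T\geq0$ is feasible if and only if $e^{\omega T}\in\mZ$.
\end{lemma}

\begin{proof}
Fix $z=e^{\omega T}$, write $p_i,q_i$ for $p_i(z),q_i(z)$, and regard $x$ and
$u$ as functions of $s=e^{\omega t}\in[1,z]$. Then~\eqref{eq:dyn} reads
$(x_1/s)'=-u/s^2$ and $(sx_2)'=-u$. By integration, $u$ steers $x^0$ to $x^f$
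exactly when
\begin{equation}\label{eq:moments}
   p_1=1+z\int_1^z\frac{u}{s^2}\,ds,\qquad p_2=z-\int_1^z u\,ds.
\end{equation}

Suppose that~\eqref{eq:moments} holds with $0\leq u\leq1$. Both right-hand
sides lie in $[1,z]$, so $z\in\mI$. As $s^{-2}-p_2^{-2}$ is positive for
$s<p_2$ and negative for $s>p_2$,
\begin{equation*}
   \int_1^z\big(s^{-2}-p_2^{-2}\big)u\,ds\ \geq\
   \int_{p_2}^z\big(s^{-2}-p_2^{-2}\big)ds.
\end{equation*}
The terms in $p_2^{-2}$ cancel, because $\int_1^z u\,ds=z-p_2$. What remains
is $(p_1-1)/z\geq1/p_2-1/z$, that is, $P(z)\geq0$.
Equations~\eqref{eq:moments} also hold with $(1-u,q_1,q_2)$ in place of
$(u,p_1,p_2)$, so $Q(z)\geq0$ too.

Conversely, let $z\in\mZ$. For $\sigma\in[1,p_2]$, let $u$ be the indicator
function of $[\sigma,\sigma+z-p_2]\subset[1,z]$. The second equation
of~\eqref{eq:moments} holds, and the first becomes
\begin{equation}\label{eq:sigma}
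   p_1=1+\frac{z}{\sigma}-\frac{z}{\sigma+z-p_2}.
\end{equation}
At $\sigma=p_2$, the right-hand side is $z/p_2\leq p_1$. At $\sigma=1$, it is
$1+z-z/q_2\geq1+z-q_1=p_1$. By continuity, some $\sigma$
solves~\eqref{eq:sigma}.
\end{proof}

\subsection{Main result}

\begin{theorem}[Description of $\mT$, due to~\cite{brunet22}]\label{mainT}
For all $\omega>0$, $u_m<u_M$ and $x^0,x^f\in\mathbb{R}^2$, the set $\mT$ of
feasible durations of~\eqref{eq:dyn} has one of the forms
\begin{gather*}
   \emptyset,\qquad[\Tm,\TM],\qquad[\Tm,+\infty[\,,\\
   [\Tm,A]\cup[B,+\infty[\quad\text{with }A<B.
\end{gather*}
The bounded intervals are allowed to be single points.
\end{theorem}

\section{Proof of Theorem~\ref{mainT}}\label{sec:proof}
By Lemma~\ref{lem:fixed}, $\mT$ is the image of $\mZ$ under the increasing
homeomorphism $z\mapsto\omega^{-1}\log z$ from $[1,+\infty[$ onto
$[0,+\infty[$. It is thus enough to show that $\mZ$ has one of the four forms.

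\subsection{Feasibility beyond a gap}

\begin{lemma}\label{lem:gap}
If $z_1<z_2<z_3$, with $z_1,z_3\in\mZ$ and $z_2\notin\mZ$, then
$[z_3,+\infty[\ \subset\mZ$.
\end{lemma}

\begin{proof}
We use only that the $p_i$ are affine. Since $\mI$ is an interval, it contains
$z_2$, so $P(z_2)<0$ or $Q(z_2)<0$. Exchanging $(p_1,p_2)$ and $(q_1,q_2)$ if
needed, assume $P(z_2)<0$. Write $p_i(z)=a_iz+b_i$.

\emph{1) $\mI$ is a half-line, and $P$ and $Q$ are convex.}
On $[z_1,z_3]$ we have $p_1\geq1$. The function $P/p_1=p_2-z/p_1$ is
nonnegative at both ends of this segment and negative at $z_2$, so it is not
concave there. Its second derivative is $2a_1b_1/p_1^3$, hence $a_1b_1>0$. As
$p_1(z_1)>0$ and $z_1>0$, both $a_1$ and $b_1$ are positive. Considering
$P/p_2$, so are $a_2$ and $b_2$.

Thus $p_i$ increases and $p_i/z$ decreases for $z>0$, which gives
$\mI=[z_0,+\infty[$ for some $z_0\leq z_1$. Moreover,
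$0<a_i<p_i(z_1)/z_1\leq1$. The leading coefficients $a_1a_2$ and
$(1-a_1)(1-a_2)$ of the quadratics $P$ and $Q$ are therefore positive.

\emph{2) $P\geq0$ on $[z_3,+\infty[$.}
By convexity, $\{P<0\}$ is an interval. It contains $z_2$ but neither $z_1$
nor $z_3$. Hence $P\geq0$ on $[z_3,+\infty[$, and also at $z_0$.

\emph{3) $Q\geq0$ on $[z_3,+\infty[$.}
Since $z_0$ is the endpoint of $\mI$, one of $p_1(z_0),p_2(z_0)$ equals $1$ or
$z_0$. If it equals $1$, then $P(z_0)\geq0$ forces the other to equal $z_0$.
Either way, one of $q_1(z_0),q_2(z_0)$ equals $1$. The other is at most $z_0$,
so
\begin{equation*}
   Q(z_0)\leq0\leq Q(z_3).
\end{equation*}
As $Q$ is convex and $z_0<z_3$, it is nondecreasing, hence nonnegative, on
$[z_3,+\infty[$.
\end{proof}

\subsection{End of the proof}
The set $\mZ$ is closed and bounded below. If it is convex, it has one of the
first three forms. Otherwise, there are $\alpha<\beta$ in $\mZ$ with no point
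of $\mZ$ between them, and Lemma~\ref{lem:gap} gives
$[\beta,+\infty[\ \subset\mZ$. No point between $\min\mZ$ and $\alpha$ is
missing from $\mZ$, since Lemma~\ref{lem:gap} would then give
$[\alpha,+\infty[\ \subset\mZ$. Hence
$\mZ=[\min\mZ,\alpha]\cup[\beta,+\infty[$, which is the fourth form.\qed

\section{Explicit computations}\label{sec:examples}

\subsection{Endpoints and controls}
The set $\mZ$ is defined by four affine inequalities and two of degree at most
two. The endpoints of $\mT$ are therefore obtained from the quadratic formula
and a logarithm. For a feasible duration, \eqref{eq:sigma} reduces to an
equation of degree at most two in $\sigma$, and yields a bang-bang control
with at most two switches.

\subsection{The four forms occur}
With $\mU=[0,1]$, take $x^0=(a,-b)$ and $x^f=(1-b,a-1)$, so that
$p_1=p_2=az+b$. In terms of $r=e^{\omega T/2}\geq1$, the condition of
Lemma~\ref{lem:fixed} is $p_1\geq r$ and $q_1\geq r$, that is,
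\begin{equation*}
   ar^2-r+b\geq0,\qquad(1-a)r^2-r+1-b\geq0.
\end{equation*}
Table~\ref{tab:examples} solves these inequalities for five pairs $(a,b)$.
Each form in Theorem~\ref{mainT} appears.

\begin{table}[ht]
   \caption{Examples of feasible sets.}
   \label{tab:examples}
   \centering
   \renewcommand{\arraystretch}{1.5}
   \begin{tabular}{|c|c|}
      \hline
      $(a,b)$ & feasible values of $r=e^{\omega T/2}$\\
      \hline
      $(0,0)$ & $\emptyset$\\
      $(0,2)$ & $[(1+\sqrt5)/2,\,2]$\\
      $(1/2,0)$ & $[2,+\infty[$\\
      $(1/5,6/5)$ & $[(5+\sqrt{41})/8,\,2]\cup[3,+\infty[$\\
      $(1/9,20/9)$ & $[(9+\sqrt{433})/16,\,4]\cup[5,+\infty[$\\
      \hline
   \end{tabular}
\end{table}

\subsection{Two horizontal axes}
With a rectangular support, a duration is feasible when it is feasible along
each axis. A remark in~\cite[Section~V]{brunet22} asserts that this
intersection has the same possible forms as $\mT$. For arbitrary boundary
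states this is not so. Assigning the last two rows of
Table~\ref{tab:examples} to the two axes gives three intervals,
\begin{equation*}
   r\in\Big[\tfrac{9+\sqrt{433}}{16},\,2\Big]\cup[3,4]\cup[5,+\infty[\,.
\end{equation*}
This affects neither Theorem~\ref{mainT}, which concerns one axis, nor the
numerical observation in~\cite{brunet22} that the gaits studied there give a
single interval.

\section{Conclusion}
We have reproved the description, due to~\cite{brunet22}, of the feasible
durations of the one-dimensional LIP with an input in a fixed compact
interval. One integral inequality and one sliding pulse reduce feasibility to
two quadratic inequalities on an interval, and convexity shows that every
duration beyond a gap is feasible. The same inequalities give the feasible set
in closed form. Whether this closed form speeds up replanning on an actual
exoskeleton remains to be tested.

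\begin{thebibliography}{9}

\bibitem{brunet22}
M. Brunet, M. P\'etriaux, F. Di Meglio and N. Petit, ``Fast replanning of a
lower-limb exoskeleton trajectories for rehabilitation,'' arXiv:2209.04155,
2022.

\bibitem{brunet23}
M. Brunet, M. P\'etriaux, F. Di Meglio and N. Petit, ``Enabling safe walking
rehabilitation on the exoskeleton Atalante: experimental results,'' IEEE
International Conference on Robotics and Automation, 2023.

\bibitem{kajita}
S. Kajita et al., ``Biped walking pattern generation by using preview control
of zero-moment point,'' IEEE International Conference on Robotics and
Automation, vol.~2, pp.~1620--1626, 2003.

\bibitem{khadiv}
M. Khadiv, A. Herzog, S. A. A. Moosavian and L. Righetti, ``Walking control
based on step timing adaptation,'' arXiv:1704.01271, 2017.

\bibitem{krein}
M. G. Krein and A. A. Nudel'man, ``The Markov Moment Problem and Extremal
Problems,'' Translations of Mathematical Monographs, vol.~50, American
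Mathematical Society, 1977.

\bibitem{steffensen}
J. F. Steffensen, ``On certain inequalities between mean values, and their
application to actuarial problems,'' Skandinavisk Aktuarietidskrift, vol.~1,
pp.~82--97, 1918.

\bibitem{nguyen}
S. Nguyen, J. Cort\'es and B. Kramer, ``Reachability analysis for design
optimization,'' arXiv:2603.15865, 2026.

\bibitem{ruckig}
L. Berscheid and T. Kr\"oger, ``Jerk-limited real-time trajectory generation
with arbitrary target states,'' Robotics: Science and Systems, 2021,
arXiv:2105.04830.

\end{thebibliography}
\end{document}
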